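# A rank hierarchy for classical shadows with few-copy measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the sample complexity of classical shadows depends on the rank $r$ of the unknown state when the copies are measured in blocks of size at most $t$, by a tensor product of measurements fixed in advance. For every constant $t$ and sufficiently small error $\epsilon$, we determine this complexity up to logarithmic factors. For observables of bounded spectral norm in dimension $d$, it is
$$\tilde\Theta\left(d/\epsilon^{2-2^{2-r}}+1/\epsilon^2\right)\ \text{ if } r\le t,\qquad \tilde\Theta\left(d/\epsilon^2\right)\ \text{ if } r>t .$$
Thus the exponent of $1/\epsilon$ in the first term runs through $0,1,\frac32,\frac74,\dots$ and becomes $2$ once the rank exceeds the block size. We also determine the dependence on the Frobenius norm of the observables.

Grier, Liu and Mahajan observed a jump between ranks one and two in the cost of their protocol. In our model such a jump is unavoidable at every rank up to $t+1$. When $1/\epsilon$ is a power of $d$, the first jump persists for blocks of almost $1/\epsilon$ copies.

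## 1 Introduction

A classical shadow of an unknown state $\chi\in\mathbb C^{d\times d}$ is a measurement record from which $\operatorname{Tr}(O\chi)$ can be estimated for an observable $O$ that is named only afterwards. How many copies can be saved if $\chi$ is known to have low rank?

Suppose that $\|O\|_\infty\le1$, that $\operatorname{Tr}(O^2)\le B$, and that the allowed error is $\epsilon$. With single-copy measurements, $\mathcal O(B/\epsilon^2)$ copies suffice, and this is optimal for states of full rank [HKP20]. For pure states, Grier, Pashayan and Schaeffer [GPS24] obtained $\mathcal O(\sqrt{Bd}/\epsilon+1/\epsilon^2)$ with single-copy measurements and $\mathcal O(\sqrt B/\epsilon+1/\epsilon^2)$ with joint measurements.

Grier, Liu and Mahajan [GLM24] treated states of rank $r$. They measure $\mathcal O(1/\epsilon^2)$ blocks of $\mathcal O(\sqrt{rB})$ copies independently. They point out that their cost rises abruptly between ranks one and two, and they discuss whether another measurement could make the dependence on rank smooth. Their table of known bounds also has no matching lower bound for single-copy measurements of low-rank states.

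For unrestricted joint measurements the problem has since been solved. The sample complexity is
$$\Theta\left(\min\left\{\sqrt{rB}/\epsilon,\ B^{2/3}/\epsilon^{4/3}\right\}+1/\epsilon^2\right),$$
by the upper bound of Pelecanos, Spilecki and Wright [PSW25] and the lower bound of Svetlichnyy [Sve26]. In that model all constant ranks cost the same, up to constant factors. The same is true of trace-distance tomography, even with measurements on a bounded number of copies [NZ26].

We show that classical shadows with few-copy measurements behave differently. A *$t$-block protocol* applies a fixed tensor product of measurements, each acting on at most $t$ copies (Definition 3). Let $n_t(r,d,B,\epsilon)$ be the least number of copies that such a protocol needs for states of rank at most $r$.

**Theorem 1.** *Fix $t\ge1$. Let $r\ge1$, $d\ge2$, $1\le B\le d$ and $0<\epsilon\le\frac1{64(t+1)}$. Put*
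$$\theta=\begin{cases}2^{1-r}&r\le t,\\0&r>t,\end{cases}\qquad n^*=\frac1{\epsilon^2}+\frac B{\epsilon^2}\min\left\{1,\frac{d\epsilon^2}B\right\}^{\theta}.$$
*There are constants $c,C>0$, depending only on $t$, such that*
$$\frac{c\,n^*}{\log^{8t+7}(B/\epsilon)}\ \le\ n_t(r,d,B,\epsilon)\ \le\ Cn^*.$$

For example, take $B=d$ and $\epsilon=d^{-1/2}$. Up to logarithms, ranks $1,2,3,\dots,t$ cost $d,d^{3/2},d^{7/4},\dots,d^{2-2^{1-t}}$ copies, and every larger rank costs $d^2$. Unrestricted measurements need $\Theta(d)$ copies at every constant rank.

| | $r=1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|
| $t=1$ | $d$ | $d/\epsilon^2$ | $d/\epsilon^2$ | $d/\epsilon^2$ |
| $t=2$ | $d$ | $d/\epsilon$ | $d/\epsilon^2$ | $d/\epsilon^2$ |
| $t=3$ | $d$ | $d/\epsilon$ | $d/\epsilon^{3/2}$ | $d/\epsilon^2$ |
| constant $t\ge4$ | $d$ | $d/\epsilon$ | $d/\epsilon^{3/2}$ | $d/\epsilon^{7/4}$ |
| unrestricted [GPS24, PSW25, Sve26] | $\sqrt d/\epsilon$ | $\sqrt d/\epsilon$ | $\sqrt d/\epsilon$ | $\sqrt d/\epsilon$ |

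*Table 1. Sample complexity for $B=d$, omitting logarithmic factors and the additive term $1/\epsilon^2$. The first four rows follow from Theorem 1.*

The case $t=1$ settles the two open single-copy entries of [GLM24, Table 1] for independent measurements, up to logarithms. Pure states cost $\tilde\Theta(\min\{d,B/\epsilon^2\}+1/\epsilon^2)$, which improves on [GPS24]. Rank two already costs $\tilde\Theta(B/\epsilon^2)$, as much as full rank.

The first jump remains when the blocks are much larger.

**Theorem 2.** *Fix $\kappa>0$. If $d\ge2$, $0<\epsilon\le1/64$ and $2\le t\le\epsilon^{-1}(\epsilon/d)^\kappa$, then*
$$n_t(2,d,d,\epsilon)=\tilde\Theta\left(d/\epsilon+1/\epsilon^2\right).$$
*The hidden constants and the hidden power of $\log(d/\epsilon)$ depend only on $\kappa$.*

At $\epsilon=d^{-2/3}$, this range includes the block size $\Theta(\sqrt d)$ of [GLM24]. Rank one then costs $\Theta(d^{4/3})$ and rank two costs $\tilde\Theta(d^{5/3})$. Hence no change to their block measurement or their estimator removes the jump.

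The cutoff near $t=1/\epsilon$ is needed. Averaging the estimator of [PSW25, Theorem 1.4] over blocks uses $\mathcal O(d/(t\epsilon^2)+1/\epsilon^2+t)$ copies at rank two.

### 1.1 Proof overview and technical contributions

**Antisymmetry and Cholesky decomposition.** In a fixed single-copy measurement, the shot noise of a large eigenvalue hides the small ones. This effect is familiar from tomography in fidelity, where it can be countered by adaptivity [MRD+13, CHL+23] or, for qubits, by two-copy measurements [ZH18].

We project $k$ copies onto the antisymmetric subspace. If $\chi$ has eigenvalues $\alpha_1\ge\alpha_2\ge\cdots$, the resulting data give a shadow of what remains after $k-1$ steps of Cholesky elimination. The pivots may be chosen after all measurements are made. The variance per block is at most of order
$$B\cdot\frac{\alpha_k}{\alpha_1\cdots\alpha_{k-1}}.$$
The worst spectrum makes these ratios equal for all $k\ge2$. It is proportional to $(1,v,v^2,v^4,v^8,\dots)$, which explains the exponent $2^{1-r}$.

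**Populations with a missing symbol.** For the lower bound we follow [GLM24] in writing $\chi^{\otimes t}$ as a mixture of product states indexed by words. We hide the answer in the lightest component $\phi$ of $\chi$. Consider a word that contains $\phi$ once and omits a heavier component. Its contribution is masked by the word in which the omitted component replaces $\phi$. All other words containing $\phi$ are rare.

We then show that many masked observations can be replaced by a few observations of $\phi$ alone. This reduces every rank to one problem about pure states. In that problem a sign must be recovered from a random observable revealed after the measurement, as in the lower bounds of [GKK+07, GPS24, Sve26].

**Few-copy observations of a pure state.** It remains to prove that the pure-state problem needs nearly $d$ blocks. We bound the posterior covariance of $\phi$ by repeated Gaussian integration by parts. The expansion is of the kind developed by Nourdin and Peccati [NP10], and its role resembles that of cumulants in the low-degree bounds of Schramm and Wein [SW22]. Outcome probabilities for pure states can vanish, which obstructs the usual derivative bounds. Bombieri's inequality removes this obstruction, and the resulting bound holds for arbitrary decoders.

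### 1.2 Discussion and open problems

Our lower bounds concern tensor products of measurements. This includes random settings drawn independently for each block, as in [HKP20, GPS24, GLM24]. It excludes adaptive settings and random settings correlated across blocks. The hard instance for Theorem 1 depends on the measurement, so correlated settings would need a further argument.

We also do not determine the logarithmic factors, or the full dependence on $t$ when $t$ grows. Finally, our protocol finds its pivots by searching a net, and we make no claim about its running time.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor. For matrices, $\|\cdot\|_2$ is the Frobenius norm and $\|\cdot\|_\infty$ is the spectral norm. Let $\mathrm{Obs}(B)$ be the set of Hermitian $O$ with $\|O\|_\infty\le1$ and $\operatorname{Tr}(O^2)\le B$. Logarithms are natural. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they and the meaning of "large $d$" depend only on $t$.

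**Definition 3 ($t$-block protocol).** The copies of $\chi$ are divided into blocks of size at most $t$ and measured with a fixed tensor product of POVMs, one for each block. A randomized decoder receives the outcomes and an observable $O$. The protocol is *valid* if, for every $\chi$ of rank at most $r$ and every $O\in\mathrm{Obs}(B)$, the decoder's output is within $\epsilon$ of $\operatorname{Tr}(O\chi)$ with probability at least $2/3$.

For $t=1$ this is the independent measurement model of [GPS24].

In lower bounds we may assume that every POVM has finitely many elements, all of rank one, if we lower the success probability to $0.66$. To see this, write a POVM as $E_x\,\mu(dx)$ with $\operatorname{Tr}E_x=1$. Partition the possible values of $E_x$ into finitely many cells of small diameter. Measure only the cell, and resample $x$ from $\mu$ within it. This changes the outcome distribution arbitrarily little, uniformly in the state. Then split each element into rank-one terms.

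### 2.1 Poisson vectors

Let $\mathcal X$ be a finite set and let $\lambda\in\mathbb R_{\ge0}^{\mathcal X}$. We write $X\sim\mathrm{Poi}(\lambda)$ for a vector of independent Poisson counts with means $\lambda_x$, and $\mathbb E_\lambda$ for its expectation. The total variation distance between $\mathrm{Poi}(\lambda)$ and $\mathrm{Poi}(\lambda')$ is at most $\|\lambda-\lambda'\|_1$.

Put $D_xf(X)=f(X+\mathbf 1_x)-f(X)$. For $\mathbf x\in\mathcal X^k$, put $\lambda^{\mathbf x}=\prod_i\lambda_{x_i}$, $D_{\mathbf x}=\prod_iD_{x_i}$ and $\partial_{\mathbf x}=\prod_i\partial/\partial\lambda_{x_i}$.

**Fact 4 (Poisson–Charlier expansion; see [LP11]).** *Let $f$ map $\mathbb N^{\mathcal X}$ to a Euclidean space and grow at most exponentially. Then $F(\lambda)=\mathbb E_\lambda f$ is entire, $\partial_{\mathbf x}F(\lambda)=\mathbb E_\lambda D_{\mathbf x}f$, and*
$$\mathbb E_\lambda\|f\|^2=\sum_{k\ge0}\frac1{k!}\sum_{\mathbf x\in\mathcal X^k}\|\partial_{\mathbf x}F(\lambda)\|^2\lambda^{\mathbf x}.$$

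###2.2 Gaussian polynomials and random unitaries

Let $g$ be a standard Gaussian vector in $\mathbb R^n$, and let $E$ be a Euclidean space. For $S\in E\otimes(\mathbb R^n)^{\otimes a}$, we call the last $a$ factors the *legs* of $S$. Let $I_a(S)$ be the contraction of these legs with the Hermite tensor ${:}g^{\otimes a}{:}$. In $I_{a-1}(S)$, one leg is left free. We write $S\otimes_iT$ for the contraction of $i$ legs of $S$ with $i$ legs of $T$.

**Fact 5 (see [Jan97]).** *An $E$-valued polynomial of degree at most $\Delta$ has the expansion $\Gamma=\sum_aI_a(S_a)$, where $S_a=\mathbb E\nabla^a\Gamma/a!$. It satisfies*
$$\|\Gamma\|_{L^2}^2=\sum_aa!\,\|S_a\|^2,\qquad\|\Gamma\|_{L^4}\le3^{\Delta/2}\|\Gamma\|_{L^2}.$$
*Let $S,T$ be symmetric, and let $\Psi$ be smooth with $\Psi$ and $\nabla\Psi$ polynomially bounded. For $a\ge1$,*
$$\nabla I_a(S)=aI_{a-1}(S),\qquad\mathbb E[I_a(S)\Psi]=\mathbb E[I_{a-1}(S)\cdot\nabla\Psi].$$
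*For all $a,b\ge0$,*
$$I_a(S)\otimes I_b(T)=\sum_ii!\binom ai\binom biI_{a+b-2i}(S\otimes_iT).$$

A *standard complex Gaussian* $z\in\mathbb C^d$ has $\mathbb Ezz^\dagger=I$.

**Fact 6 (Bombieri's inequality [BBEM90], in Gaussian form).** *Homogeneous holomorphic polynomials $P,Q$ satisfy $\mathbb E|P(z)Q(z)|^2\ge\mathbb E|P(z)|^2\,\mathbb E|Q(z)|^2$.*

The group $\mathrm{SU}(d)$ with the Frobenius metric has Ricci curvature $d/2$. The isoperimetric inequality of [BL96] and the coarea formula therefore give the following.

**Fact 7.** *For smooth $h:\mathrm{SU}(d)\to\mathbb R$ and Haar-random $U$, we have $\mathbb E|h(U)-\mathbb Eh|\le\frac4{\sqrt d}\,\mathbb E\|\nabla h(U)\|$.*

## 3 Building classical shadows

Throughout this section, $H=B/\epsilon^2$.

**Proposition 8.** *For $1\le B\le d$ and $0<\epsilon<1$, there is a valid $t$-block protocol using $Cn^*$ copies. Its estimate is $\operatorname{Tr}(O\hat\chi)$, where the matrix $\hat\chi$ does not depend on $O$.*

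### 3.1 The measurement

Let $\Pi_k$ project $(\mathbb C^d)^{\otimes k}$ onto its antisymmetric subspace. Put $W_k=\Pi_k\chi^{\otimes k}\Pi_k$ and $e_k=\operatorname{Tr}W_k$, with $e_0=1$. Then $e_k$ is the $k$-th elementary symmetric polynomial of the eigenvalues $\alpha_1\ge\alpha_2\ge\cdots$ of $\chi$. In particular, $e_k\le2^r\alpha_1\cdots\alpha_k$.

To take a *level-$k$ snapshot*, measure $k$ copies with $\{\Pi_k,I-\Pi_k\}$. If the outcome is not $\Pi_k$, record $\hat W=0$. Otherwise, measure each qudit with the POVM whose density is $zz^\dagger$ with respect to the standard complex Gaussian measure, and record
$$\hat W=\bigotimes_{i=1}^k(z_iz_i^\dagger-I).$$
Apart from the lengths of the $z_i$, this is the measurement of [GLM24] with only the single-column Young diagram retained.

**Lemma 9.** *We have $\mathbb E\hat W=W_k$, and $\mathbb E|\operatorname{Tr}(A\hat W)|^2\le27^ke_k\|A\|_2^2$ for every matrix $A$.*

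*Proof.* The successful outcomes have density $p(z)=\langle z_1\otimes\cdots\otimes z_k|W_k|z_1\otimes\cdots\otimes z_k\rangle$ with respect to Gaussian measure. Under Gaussian measure, the entries of $z_iz_i^\dagger-I$ are orthonormal and have mean zero. This gives unbiasedness. It also shows that $q(z)=\operatorname{Tr}(A\hat W)$ has $\|q\|_{L^2}=\|A\|_2$.

Diagonalizing $W_k$ and applying Fact 5 to each eigenvector gives $\|p\|_{L^2}\le3^ke_k$. Since $q$ has degree $2k$, the second moment is at most $\|p\|_{L^2}\|q\|_{L^4}^2\le27^ke_k\|A\|_2^2$. ∎

By Chebyshev's inequality, the mean of $\mathcal O(H)$ level-one snapshots is a valid shadow. This is the bound of [HKP20], and it proves Proposition 8 when $r>t$ or $d\ge H$. For the rest of the section we assume $r\le t$ and $d<H$.

### 3.2 Cholesky decomposition from antisymmetric tensors

Normalize wedge products so that their inner products are Gram determinants. Given unit vectors $u_1,u_2,\dots$, called *pivots*, define
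$$J_kx=u_1\wedge\cdots\wedge u_{k-1}\wedge x,\qquad M_k=J_k^\dagger W_kJ_k,\qquad c_k=M_ku_k,\qquad\delta_k=\langle u_k|M_k|u_k\rangle,$$
and set $\delta_0=1$. By Hadamard's inequality, $J_k$ is a contraction. Hence $M_k\succeq0$ and $\operatorname{Tr}M_k\le e_k$. In particular, $M_{r+1}=0$.

**Lemma 10.** *If $\delta_1,\dots,\delta_p>0$, then $\|M_{p+1}\|_\infty\ge\delta_p\alpha_{p+1}$ and*
$$\chi=\sum_{k=1}^p\frac{c_kc_k^\dagger}{\delta_{k-1}\delta_k}+\frac{M_{p+1}}{\delta_p}.\tag{1}$$

*Proof.* Let $R_k$ project onto the orthogonal complement of $\chi^{1/2}u_1,\dots,\chi^{1/2}u_{k-1}$. The entries of $M_k$ are Gram determinants, so $M_k=\delta_{k-1}\chi^{1/2}R_k\chi^{1/2}$. The difference $R_k-R_{k+1}$ projects onto $R_k\chi^{1/2}u_k$. Therefore
$$\chi^{1/2}(R_k-R_{k+1})\chi^{1/2}=\frac{c_kc_k^\dagger}{\delta_{k-1}\delta_k},$$
and summing gives (1). Finally, $M_{p+1}/\delta_p$ differs from $\chi$ by a matrix of rank at most $p$, so its norm is at least $\alpha_{p+1}$. ∎

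Let $\hat M_k$ be the mean of $J_k^\dagger\hat WJ_k$ over $N$ level-$k$ snapshots that are independent of the pivots. Lemma 9 gives
$$\mathbb E\hat M_k=M_k,\qquad\mathbb E\left|\operatorname{Tr}\big(A(\hat M_k-M_k)\big)\right|^2\le Ce_k\|A\|_2^2/N.\tag{2}$$

### 3.3 The algorithm

Set
$$v=(d/H)^\theta,\qquad\tau_k=v^{2^{k-1}-1},\qquad N=\lceil C_1(Hv+\epsilon^{-2})\rceil.$$
The large constant $C_1$ is chosen last, and the constants $C$ below do not depend on it. We have $\tau_1=1$ and
$$\tau_{k+1}=v\tau_k^2,\qquad N\tau_k\ge N\tau_r\ge C_1d\quad(k\le r).\tag{3}$$

**Algorithm 1.** For each $k\le r$, collect seven batches of $N$ level-$k$ snapshots. The remaining steps are classical, and every estimate uses a fresh batch.

1. Let $\hat e_k$ be the fraction of level-$k$ snapshots with outcome $\Pi_k$. Let $p\in[1,r]$ be the largest integer such that $\hat e_k\ge\tau_k$ for all $k\le p$.
2. Fix a $\frac14$-net of the unit sphere of $\mathbb C^d$ with at most $9^{2d}$ points. For $k=1,\dots,p$, estimate $\langle u|M_k|u\rangle$ at every net point $u$ by the median of $100rd$ group means. Let $u_k$ maximize this estimate.
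3. For each $k\le p$, use four independent copies of $\hat M_k$ to form an estimate $\hat\delta_k$ of $\delta_k$ and three estimates $\hat c_k^{(0)},\hat c_k^{(1)},\hat c_k^{(2)}$ of $c_k$. Put $\hat\delta_0=1$.
4. Form a further estimate $\hat M_1$ of $M_1=\chi$. Form $\hat M_{p+1}$ if $p<r$, and otherwise set it to zero. Let $Q$ project onto the orthogonal complement of $\hat c_1^{(0)},\dots,\hat c_p^{(0)}$.
5. Return, as $\hat\chi$, the Hermitian part of
$$\hat M_1-Q\hat M_1Q+Q\left(\sum_{k=1}^p\frac{\hat c_k^{(1)}\hat c_k^{(2)\dagger}}{\hat\delta_{k-1}\hat\delta_k}+\frac{\hat M_{p+1}}{\hat\delta_p}\right)Q.$$
If a denominator vanishes, return zero.

Products of independent estimates are also used in [GPS24]. The splitting by $Q$ is a tangent-space correction of the kind used in low-rank matrix inference [CFMY19].

### 3.4 Error of the estimator

*Proof of Proposition 8.* The algorithm uses $\mathcal O(r^2N)\le Cn^*$ copies, in blocks of size at most $r\le t$.

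**Depth.** By (3) and Chebyshev's inequality, with probability at least $0.99$,
$$e_k\ge\tau_k/2\ \text{ for }k\le p,\qquad e_{p+1}\le2\tau_{p+1}\le8ve_p^2.\tag{4}$$
We condition on this event.

**Pivots.** We prove by induction that
$$\delta_k\ge4^{-k}\alpha_1\cdots\alpha_k\ge8^{-r}e_k\qquad(k\le p).\tag{5}$$
By the induction hypothesis and Lemma 10, $\|M_k\|_\infty\ge4^{1-k}\alpha_1\cdots\alpha_k\ge8^{-r}e_k$.

Each group mean in Step 2 has error at most $C\sqrt{de_k/N}$ with probability at least $3/4$. By Hoeffding's inequality, all medians at level $k$ have at most this error, except with probability $9^{2d}e^{-100rd/8}\le1/(100r)$. By (3) and (4), the error is at most $Ce_k/\sqrt{C_1}\le\|M_k\|_\infty/8$.

Some net point has value at least $\|M_k\|_\infty/2$. Hence $\delta_k\ge\|M_k\|_\infty/4$, which proves (5).

**The remaining estimates.** Fix $O\in\mathrm{Obs}(B)$ and let $O'=QOQ$. The matrix $O-O'$ has rank at most $2r$ and spectral norm at most $2$. By (2), the errors $\hat c_k^{(i)}-c_k$ are independent and centered, with covariance at most $(Ce_k/N)I$. By Markov's inequality, the following bounds hold together, for all $k\le p$, with probability at least $0.9$:
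$$\begin{aligned}
\left|\operatorname{Tr}\big((O-O')(\hat M_1-\chi)\big)\right|&\le C/\sqrt N,\\
|\hat\delta_k/\delta_k-1|&\le C/\sqrt{Ne_k}\le C/\sqrt{C_1d},\\
\|Qc_k\|^2\le\|c_k-\hat c_k^{(0)}\|^2&\le Cde_k/N,\\
\left|\langle\hat c_k^{(2)}|O'|\hat c_k^{(1)}\rangle-\langle c_k|O'|c_k\rangle\right|&\le C\sqrt{e_k/N}\,\|Qc_k\|+C\sqrt B\,e_k/N\le C\sqrt d\,e_k/N,\\
\left|\operatorname{Tr}\big(O'(\hat M_{p+1}-M_{p+1})\big)\right|&\le C\sqrt{Be_{p+1}/N}.
\end{aligned}$$

The first line controls the part $O-O'$. For $O'$, we compare the estimator with (1) term by term.

By (5), the error in the $k$-th summand, including the error in its denominator, is at most $C\sqrt d/(Ne_{k-1})$. For $k\ge2$ we have $e_{k-1}^2\ge\tau_k/4\ge d/N$, and also $e_0^2\ge d/N$. So this error is at most $C/\sqrt N$.

By (4), the error in the last term is at most
$$\frac C{e_p}\sqrt{\frac{Be_{p+1}}N}+\frac{Ce_{p+1}}{e_p\sqrt{Ne_p}}\le C\sqrt{\frac{Bv}N}+\frac C{\sqrt N}.$$
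The total is at most $C\epsilon/\sqrt{C_1}$, which is at most $\epsilon$ for large $C_1$. ∎

## 4 Reduction to pure states

### 4.1 The sign problem

Let $d$ be even. In the *sign problem*, $O$ is a Haar-random observable with $d/2$ eigenvalues $1$ and $d/2$ eigenvalues $-1$. The sign $\sigma\in\{\pm1\}$ is uniform, and $\phi\in\mathbb C^d$ is a complex Gaussian with covariance $I+\sigma O/2$. A decoder receives $O$ and some observations of $\phi$, and must guess $\sigma$. By Chebyshev's inequality, with probability $1-\mathcal O(1/d)$,
$$d/2\le\|\phi\|^2\le2d,\qquad\sigma\langle\phi|O|\phi\rangle\ge d/4.\tag{6}$$

**Definition 11 (Poisson experiment).** An experiment of *degree $t$ and size $m$* is a finite family of vectors $y_x\in(\mathbb C^d)^{\otimes s_x}$, with $1\le s_x\le t$, such that
$$\sum_{x:\,s_x=s}|y_x\rangle\langle y_x|\preceq md^{-s}I\qquad(1\le s\le t).\tag{7}$$
On input $\phi$ it returns $X\sim\mathrm{Poi}(\lambda(\phi))$, where $\lambda_x(\phi)=|\langle y_x|\phi^{\otimes s_x}\rangle|^2$.

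We prove the following bound in Section 5.

**Proposition 12.** *Let $d$ be large and even, and let $m\le2^{-t}d/\log^{8t+4}d$. No decoder solves the sign problem with probability above $0.6$ from a fixed experiment of degree $t$ and size $m$.*

The aim of this section is to deduce a lower bound at every rank.

**Proposition 13.** *For large $d$ and $\epsilon\le\frac1{64(t+1)}$,*
$$n_t(r,d,d,\epsilon)\ge\frac{c\,d}{\epsilon^{2-2\theta}\log^{8t+7}(d/\epsilon)}.$$

### 4.2 Removing a known background

The next lemma replaces a signal $a$, observed on top of a background $b$, by a rescaled signal with no background. Products and quotients of vectors are taken entrywise.

**Lemma 14.** *Let $f:\mathbb N^{\mathcal X}\to[0,1]$, $b\in\mathbb R_{\ge0}^{\mathcal X}$, $\omega\in\mathbb R_{>0}^{\mathcal X}$ and $0<\zeta\le1$. There is a function $\tilde f$ such that, for every $a\ge0$ satisfying $a_x\le\zeta\omega_x(a_x+b_x)$ for all $x$,*
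$$\mathbb E_{\omega a}\tilde f=\mathbb E_{a+b}f,\qquad\operatorname{Var}_{\omega a}\tilde f\le\zeta.$$

*Proof.* Let $F(\lambda)=\mathbb E_\lambda f$ and $\tilde F(\mu)=F(b+\mu/\omega)$. Define
$$\tilde f(X)=\Big(\prod_x(1+\partial_x)^{X_x}\tilde F\Big)(0).$$
Since $|\partial_{\mathbf x}F(b)|\le2^k$ for $\mathbf x\in\mathcal X^k$, the function $\tilde f$ grows at most exponentially. Since $\mathbb E_\mu\binom{X_x}j=\mu_x^j/j!$, Taylor's formula gives $\mathbb E_\mu\tilde f=\tilde F(\mu)$. By Fact 4,
$$\operatorname{Var}_{\omega a}\tilde f=\sum_{k\ge1}\frac1{k!}\sum_{\mathbf x\in\mathcal X^k}\big(\partial_{\mathbf x}F(a+b)\big)^2(a/\omega)^{\mathbf x}\le\zeta\operatorname{Var}_{a+b}f\le\zeta.\qquad∎$$

### 4.3 The hard spectrum

Let $q=\min\{r,t+1\}$. We define weights $\alpha_1,\dots,\alpha_q\in(0,1]$ and write $\eta=\alpha_q$.

- If $q=1$, let $\alpha_1=1$.
- If $2\le q\le t$, let $\eta=64q\epsilon$ and $v=\eta^{2\theta}$. Put $\alpha_1=1$ and $\alpha_k=v^{2^{k-2}}$ for $2\le k\le q$.
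- If $q=t+1$, let $\eta=64q\epsilon$ and $\alpha_1=\cdots=\alpha_t=1$.

Put $\gamma=\eta^{2-2\theta}$. For a word $w\in[q]^t$, put $\alpha^w=\prod_i\alpha_{w_i}$.

Call $w$ *masked* if it contains the letter $q$ exactly once and omits some letter. Let $k(w)$ be the least omitted letter. Call every other word that contains $q$ *exposed*.

**Claim 15.** *An exposed word has $\alpha^w\le\gamma$. A masked word has $\alpha^w\eta/\alpha_{k(w)}\le\gamma$.*

*Proof.* The case $q=1$ is immediate. A word that contains $q$ at least twice has weight at most $\eta^2\le\gamma$.

If $q=t+1$, every word that contains $q$ once is masked, and $\alpha^w\eta/\alpha_{k(w)}=\eta^2=\gamma$.

If $2\le q\le t$, then $\gamma=\eta^2/v$. Moreover $\alpha_1\cdots\alpha_{k-1}\le\alpha_k/v$ for all $k\le q$, with equality for $k\ge2$. A word that contains every letter therefore has weight at most $\alpha_1\cdots\alpha_{q-1}\eta=\gamma$. A masked word contains every letter below $k(w)$, so its weight is at most $\eta\alpha_{k(w)}/v$. ∎

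### 4.4 Proof of Proposition 13

Consider a valid protocol with $N$ blocks. It suffices to bound $N$, and we may assume $N\le d/\epsilon^2$. Pad each block to $t$ copies. Write the $j$-th POVM as $\{|\xi_x\rangle\langle\xi_x|\}_{x\in\mathcal X_j}$, where the sets $\mathcal X_j$ are disjoint. Let $L=C_2\log(d/\epsilon)$ for a large constant $C_2$.

Let $g_1,\dots,g_{q-1}$ be independent standard complex Gaussians, and write $g_q=\phi$. The hard state is
$$\chi=\frac1Z\sum_{k=1}^q\alpha_kg_kg_k^\dagger,\qquad Z=\sum_{k=1}^q\alpha_k\|g_k\|^2.$$
We will first fix $g_1,\dots,g_{q-1}$ and then choose the distribution of $\phi$.

**Signal and background.** Write $g_w=g_{w_1}\otimes\cdots\otimes g_{w_t}$. Consider Poisson counts with means
$$Ld^{-t}\sum_w\alpha^w|\langle\xi_x|g_w\rangle|^2=L(Z/d)^t\langle\xi_x|\chi^{\otimes t}|\xi_x\rangle.\tag{8}$$
If every block has a positive total count, choosing a uniformly random counted outcome from each block simulates the protocol exactly.

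Suppose that $w$ contains $q$ exactly $s\ge1$ times. Contracting the other positions gives $\langle\xi_x|g_w\rangle=\langle y_{x,w}|\phi^{\otimes s}\rangle$, where
$$\sum_{x\in\mathcal X_j}|y_{x,w}\rangle\langle y_{x,w}|=\Big(\prod_{i:\,w_i\ne q}\|g_{w_i}\|^2\Big)I.\tag{9}$$
Discard the pairs with $y_{x,w}=0$, and define the signal
$$a_{x,w}=Ld^{-t}\alpha^w|\langle y_{x,w}|\phi^{\otimes s}\rangle|^2.$$

For exposed $w$, put $b_{x,w}=0$ and $\omega_{x,w}=10^4$. For masked $w$, let $w'$ be the word obtained by replacing $q$ with $k(w)$, and put
$$b_{x,w}=\frac{L\alpha^{w'}}{td^t}|\langle y_{x,w}|g_{k(w)}\rangle|^2,\qquad a^{\max}_{x,w}=\frac{L^2\alpha^w}{d^t}\|y_{x,w}\|^2,\qquad\omega_{x,w}=\frac{10^4a^{\max}_{x,w}}{a^{\max}_{x,w}+b_{x,w}}.$$
Here $b_{x,w}$ is a $1/t$ fraction of the contribution of $w'$ to (8), and each $w'$ arises from at most $t$ masked words. So (8) equals $\sum_w(a_{x,w}+b_{x,w})$ plus a nonnegative term that does not depend on $\phi$. A decoder who receives $\mathrm{Poi}(a+b)$ can therefore generate the counts (8).

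**The rescaled signal is a small experiment.** Let $w$ be masked. The letter $k(w)$ does not occur in $w$, so $y_{x,w}$ is independent of $g_{k(w)}$. Conditionally on $y_{x,w}$, we have
$$\omega_{x,w}=\frac{10^4u}{u+\Xi},\qquad u=\frac{tL\eta}{\alpha_{k(w)}},$$
where $\Xi$ is a standard exponential variable. Since $u\ge\epsilon$,
$$\mathbb E[\omega_{x,w}\mid y_{x,w}]\le10^4u\big(1+\log(1+1/u)\big)\le CL^2\eta/\alpha_{k(w)}.$$
By Claim 15 and (9), the matrix
$$T=Ld^{-t}\sum_{w\text{ masked}}\ \sum_x\alpha^w\omega_{x,w}|y_{x,w}\rangle\langle y_{x,w}|$$
satisfies $\mathbb E\operatorname{Tr}T\le CL^3N\gamma$. Fix $g_1,\dots,g_{q-1}$ with squared norms in $[d/2,2d]$ such that $\operatorname{Tr}T\le CL^3N\gamma$.

At least half of the eigenvalues of $T$ are at most $2\operatorname{Tr}(T)/d$. Within the span of their eigenvectors, choose a subspace $V$ that is orthogonal to $g_1,\dots,g_{q-1}$ and has even dimension $d_1\ge d/4$.

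For $\phi\in V$, the observation $\mathrm{Poi}(\omega a)$ is an experiment on $V$ of degree $t$ and size
$$m=CL^3N\gamma.$$
Indeed, the masked words satisfy (7) by the choice of $V$. The exposed words satisfy it by (9) and Claim 15.

**The experiment solves the sign problem.** Draw $(O,\sigma,\phi)$ from the sign problem on $V$, and extend $O$ by zero. When (6) holds in dimension $d_1$, we have $d/8\le Z\le2qd$ and
$$\sigma\operatorname{Tr}(O\chi)\ge\eta/(32q)\ge2\epsilon.$$
In that case some block has total count zero with probability at most $Ne^{-L/8^t}\le0.01$.

Let $f$ be the probability, as a function of the counts $\mathrm{Poi}(a+b)$, that the simulated protocol returns a positive estimate for $O$. Then
$$\sigma\left(\mathbb E_{a+b}f-\tfrac12\right)\ge0.15.$$

Obtain $a'$ from $a$ by setting to zero each masked entry with $a_{x,w}>a^{\max}_{x,w}$. The variable $|\langle y_{x,w}|\phi\rangle|^2/\|y_{x,w}\|^2$ is exponential with mean at most $3/2$, conditionally on $(O,\sigma)$. So (9) gives
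$$\mathbb E\|a-a'\|_1\le CNL^2e^{-2L/3}\le10^{-9}.$$
With probability at least $0.98$, both (6) and $\|a-a'\|_1\le10^{-7}$ hold. Fix such an instance.

The vector $a'$ satisfies the hypothesis of Lemma 14 with $\zeta=10^{-4}$. The function $\tilde f$ from that lemma depends on $O$, but not on $\phi$ or $\sigma$. Under $\mathrm{Poi}(\omega a')$, the variable $\sigma(\tilde f-\frac12)$ has mean at least $0.14$ and variance at most $10^{-4}$. Also, $\mathrm{Poi}(\omega a)$ is within $10^{-3}$ of $\mathrm{Poi}(\omega a')$ in total variation.

Thus the sign of $\tilde f-\frac12$ solves the sign problem with probability above $0.9$. By Proposition 12, $m\ge cd/\log^{8t+4}d$. Since $\gamma\le C\epsilon^{2-2\theta}$, the bound on $N$ follows. ∎

## 5 The lower bound for pure states

Proposition 12 follows from a bound on the posterior covariance.

**Lemma 16.** *Let $d$ be large and $m\le d/\log^{8t+4}d$. Let $X$ be the output of an experiment of degree $t$ and size $m$ on a standard complex Gaussian $z$. Then*
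$$\mathbb E\big\|\mathbb E[zz^\dagger-I\mid X]\big\|_2\le C\sqrt d/\log d.$$

*Proof of Proposition 12.* Fix $O_0$ with the spectrum of $O$, and put $A_0=(I+O_0/2)^{1/2}$. For $U\in\mathrm{SU}(d)$, let $\pi_U$ be the law of $X$ on input $UA_0z$. Under this law, let $\Lambda_U(X)=\mathbb E[zz^\dagger-I\mid X]$. Viewed as an experiment on $z$, the observation has size at most $2^tm$, so Lemma 16 applies.

Let $Y$ be traceless and anti-Hermitian, and put $Y'=A_0^{-1}YA_0$. Replacing $U$ by $Ue^{sY}$ amounts to replacing $z$ by $e^{sY'}z$. Differentiating the Gaussian density gives
$$\frac{d}{ds}\pi_{Ue^{sY}}(X)\Big|_{s=0}=\pi_U(X)\operatorname{Tr}\big((Y'+Y'^\dagger)\Lambda_U(X)\big).$$
Hence $\|\nabla_U\pi_U(X)\|\le2\sqrt3\,\pi_U(X)\|\Lambda_U(X)\|_2$. Applying Fact 7 for each $X$ and summing, we get
$$\mathbb E_U\|\pi_U-\mathbb E\pi_U\|_1\le C/\log d.$$

Choose $U_0\in\mathrm{SU}(d)$ with $U_0O_0U_0^\dagger=-O_0$. Given $O=UO_0U^\dagger$, the two signs produce the laws $\pi_U$ and $\pi_{UU_0}$. Both $U$ and $UU_0$ are Haar-random. By the triangle inequality, every decoder succeeds with probability at most $\frac12+C/\log d$. ∎

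We now prove Lemma 16. By Jensen's inequality, adding observations can only increase its left side. So we add vectors until equality holds in (7).

Next, we project each $y_x$ onto the symmetric subspace and discard the zero vectors. This preserves the means $\lambda_x$ and the inequality (7). We now have
$$\sum_x\lambda_x(z)=m\sum_{s=1}^t(\|z\|^2/d)^s,\qquad\bar\lambda_x:=\mathbb E\lambda_x(z)=s_x!\,\|y_x\|^2>0.\tag{10}$$

### 5.1 Derivatives of an arbitrary decoder

Fact 4 bounds derivatives with the weights $\lambda_x(z)$, which can vanish. We need the same bound with the fixed weights $\bar\lambda_x$.

**Lemma 17.** *Let $f$ take values in the unit ball of a Euclidean space, and let $F(\lambda)=\mathbb E_\lambda f$. For $1\le k\le\sqrt d$,*
$$\mathbb E_z\sum_{\mathbf x\in\mathcal X^k}\|\partial_{\mathbf x}F(\lambda(z))\|^2\,\bar\lambda^{\mathbf x}\le C^kk!.$$

*Proof.* Let $f'(X')$ be the mean of $f$ after each point counted by $X'$ is deleted independently with probability $1/2$. Then $\mathbb E_{2\lambda}f'=F(\lambda)$. Put $G_{\mathbf x}=4^k\|D_{\mathbf x}f'\|^2$, so that $G_{\mathbf x}\le16^k$. By Jensen's inequality,
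$$\|\partial_{\mathbf x}F(\lambda)\|^2\le\mathbb E_{2\lambda}G_{\mathbf x}.\tag{11}$$
Applying Fact 4 first to $D_{\mathbf x}f'$ and then to $f$ gives
$$\sum_{\mathbf x\in\mathcal X^k}\lambda^{\mathbf x}\,\mathbb E_{2\lambda}G_{\mathbf x}=\sum_{l\ge0}\frac{2^{-l}}{l!}\sum_{\mathbf y\in\mathcal X^{k+l}}\|\partial_{\mathbf y}F(\lambda)\|^2\lambda^{\mathbf y}\le2^kk!,\tag{12}$$
where we used $\binom{k+l}k\le2^{k+l}$.

Now draw $z$ and then $X'\sim\mathrm{Poi}(2\lambda(z))$. Consider the homogeneous polynomial
$$P(u)=\prod_x\langle y_x|u^{\otimes s_x}\rangle^{X'_x},$$
and let $n$ be its degree. The event $\mathcal G=\{d/2\le\|z\|^2\le2d,\ n\le d\}$ fails with probability at most $e^{-cd}$. This follows from Gaussian and Poisson tail bounds, since $m=o(d)$.

By (10), the total intensity depends only on $\|z\|$. Hence, conditionally on $X'$ and $\|z\|$, the direction of $z$ has density proportional to $|P|^2$ on the unit sphere. The mean of $|P|^2$ on the sphere equals its Gaussian mean divided by $d(d+1)\cdots(d+n-1)$.

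Fix $\mathbf x$ and let $b=\sum_is_{x_i}$, so that $b\le tk\le d$. On $\mathcal G$, repeated use of Fact 6 gives
$$\mathbb E\big[\lambda(z)^{\mathbf x}\,\big|\,X',\|z\|\big]\ge\frac{\|z\|^{2b}\,\bar\lambda^{\mathbf x}}{(d+n)\cdots(d+n+b-1)}\ge6^{-tk}\bar\lambda^{\mathbf x}.$$
Multiply by $G_{\mathbf x}(X')$, take expectations, and sum over $\mathbf x$. By (12) and $\sum_x\bar\lambda_x\le Cm\le d$,
$$\sum_{\mathbf x}\bar\lambda^{\mathbf x}\,\mathbb EG_{\mathbf x}(X')\le6^{tk}2^kk!+(16d)^ke^{-cd}\le C^kk!.$$
The lemma now follows from (11). ∎

### 5.2 A norm for tensor contractions

Write $z=(g'+ig'')/\sqrt2$, where $g=(g',g'')$ is a standard Gaussian in $\mathbb R^{2d}$.

Let $S$ be a tensor with at least one leg. Each nonempty set $\mathcal I$ of its legs defines a linear map, which contracts a tensor in $(\mathbb R^{2d})^{\otimes\mathcal I}$ into those legs. Let $[S]$ be the largest operator norm of these maps. Taking a single leg shows that $\|S\|\le\sqrt{2d}\,[S]$.

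For a polynomial $\Gamma=\sum_aI_a(S_a)$ with symmetric coefficients, and a second polynomial $h$, define
$$[\Gamma]=\sum_{a\ge1}[S_a],\qquad|\Gamma|=\sum_{a\ge0}\|S_a\|,\qquad\Gamma\star h=\sum_{a\ge1}I_{a-1}(S_a)\cdot\nabla h.$$
In $\Gamma\star h$, the free leg is contracted with the gradient, and the value spaces of $\Gamma$ and $h$ are tensored.

**Lemma 18.** *If $\deg\Gamma\le\Delta$ and $\deg h\le2t$, then*
$$[\Gamma\star h]\le2t\Delta^{2t}[\Gamma][h],\qquad|\Gamma\star h|\le2t\Delta^{2t}[\Gamma]\,|h|.$$

*Proof.* By Fact 5, $I_a(S)\star I_b(T)$ is a combination of the terms $I_{a+b-2i}(S\otimes_iT)$ with $i\ge1$. The coefficients are nonnegative, and their sum is
$$b\sum_jj!\binom{a-1}j\binom{b-1}j\le ba^{b-1}\le2t\Delta^{2t}.$$
Symmetrizing a tensor increases neither norm. The bound $\|S\otimes_iT\|\le[S]\,\|T\|$ is immediate from the definition.

It remains to show $[S\otimes_iT]\le[S][T]$. Let $A$ be a tensor on a nonempty set of the remaining legs. By symmetry, assume that one of these legs belongs to $S$. First contract $A$ with $S$, which multiplies its norm by at most $[S]$. Then contract the result with $T$. This step involves at least the $i\ge1$ shared legs, so it multiplies the norm by at most $[T]$. ∎

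Let $\ell(g)\in\mathbb R^{\mathcal X}$ have coordinates $\ell_x=\lambda_x(z)/\sqrt{\bar\lambda_x}$. It is an even polynomial of degree at most $2t$.

**Lemma 19.** *We have $[\ell]\le C\sqrt{m/d}$ and $|\nabla\ell|\le C\sqrt m$.*

*Proof.* The change of variables from $g$ to $(z,\bar z)$ is unitary, so we may compute in complex coordinates. By the triangle inequality, it suffices to fix the degree $s_x=s$ and to fix which legs are $z$-derivatives and which are $\bar z$-derivatives.

The corresponding block of $\mathbb E\nabla^j\lambda_x$ vanishes unless there are $j/2$ legs of each kind. In that case it is a constant times $\bar y_x\otimes_{s-j/2}y_x$.

Contract this block with a tensor $A$ on a nonempty set of legs. After conjugating if necessary, $i\ge1$ of these legs belong to $\bar y_x$. Apply (7) once for each of the $d^{s-i}$ values of the other legs of $\bar y_x$. This gives
$$\sum_{x:\,s_x=s}\|\bar y_x\otimes_iA\|^2\le md^{-i}\|A\|^2\le(m/d)\|A\|^2.$$
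The remaining contraction with $y_x$ multiplies each norm by at most $\|y_x\|\le\sqrt{\bar\lambda_x}$. This proves the first bound. The second follows from $|\nabla\ell|\le2t\sqrt{2d}\,[\ell]$. ∎

### 5.3 Proof of Lemma 16

The matrix $zz^\dagger-I$ is a compression of $gg^{\mathsf T}-I$, so it suffices to treat the latter. By duality, we must bound
$$R_0=\mathbb E\langle gg^{\mathsf T}-I,\ f(X)\rangle$$
for real matrix-valued $f$ with $\|f(X)\|_2\le1$ for all $X$.

Let $F(\lambda)=\mathbb E_\lambda f$. Put $\Phi_{\mathbf x}(g)=\sqrt{\bar\lambda^{\mathbf x}}\,\partial_{\mathbf x}F(\lambda(z))$ and $\Phi^{(k)}=(\Phi_{\mathbf x})_{\mathbf x\in\mathcal X^k}$. These functions are bounded and symmetric in $\mathbf x$. The chain rule and Lemma 17 give
$$\nabla\Phi_{\mathbf x}=\sum_y\Phi_{\mathbf xy}\nabla\ell_y,\qquad\|\Phi^{(k)}\|_{L^2}\le(Ck)^{k/2}\quad(1\le k\le\sqrt d).\tag{13}$$

Let $h=\nabla\ell$, and define $\Gamma_0(g)=g$ and $\Gamma_{k+1}=\Gamma_k\star\ell$. Every $\Gamma_k$ is an odd polynomial, so it has mean zero. Its degree is at most $2t(k+1)$.

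One integration by parts gives $R_0=\mathbb E\langle\Gamma_0\otimes h,\Phi^{(1)}\rangle$. Here the vector indices of $\Gamma_0$ and $h$ are paired with the two matrix indices of $\Phi$. More generally, put
$$R_k=\mathbb E\langle\Gamma_k\otimes h,\ \Phi^{(k+1)}\rangle.$$
Since $\Gamma_k$ has mean zero, we may integrate it by parts using Fact 5. The derivative falls either on $h$ or on $\Phi^{(k+1)}$, and so
$$R_k=\mathbb E\langle\Gamma_k\star h,\ \Phi^{(k+1)}\rangle+R_{k+1}.\tag{14}$$

We iterate (14) a total of $K=\lceil\log d\rceil$ times. Put
$$\Delta=2t(K+2),\qquad\beta=C_3\Delta^{3t+1}\sqrt{m/d},$$
where $C_3$ is a large constant. By Lemmas 18 and 19, $[\Gamma_k]\le(C\Delta^{2t}\sqrt{m/d})^k$ for $k\le K$.

The polynomial $\Gamma_k\star h$ has degree at most $2t(k+2)\le\Delta$. Therefore
$$\|\Gamma_k\star h\|_{L^2}\le\Delta^{t(k+2)}|\Gamma_k\star h|\le C\Delta^{tk+4t}[\Gamma_k]\sqrt m.$$
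By Cauchy–Schwarz and (13), the first term on the right of (14) is at most $C\Delta^{4t+1}\sqrt m\,\beta^k$ in absolute value.

For the remainder, Fact 5 gives
$$\|\Gamma_K\otimes h\|_{L^2}\le\|\Gamma_K\|_{L^4}\|h\|_{L^4}\le C(3\Delta)^{t(K+1)}\sqrt{2d}\,[\Gamma_K]\sqrt m.$$
Hence $|R_K|\le C\Delta^{4t+1}\sqrt{md}\,\beta^K$.

By hypothesis, $\sqrt{m/d}\le(\log d)^{-4t-2}$. For large $d$ this gives $\beta\le1/e$, and so $\beta^K\le1/d$. Summing the terms, we obtain
$$|R_0|\le C\Delta^{4t+1}\sqrt m\le C\sqrt d/\log d.\qquad∎$$

## 6 Proofs of Theorems 1 and 2

Every protocol needs $\Omega(1/\epsilon^2)$ copies. Indeed, for $O=|0\rangle\langle0|$ it distinguishes the two states $\sqrt{1/2\pm2\epsilon}\,|0\rangle+\sqrt{1/2\mp2\epsilon}\,|1\rangle$, whose squared overlap is $1-16\epsilon^2$.

*Proof of Theorem 1.* The upper bound is Proposition 8. For the lower bound, put $\epsilon_0=\frac1{64(t+1)}$, $H=B/\epsilon^2$ and
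$$d'=\lfloor\min\{d,\epsilon_0^2H\}\rfloor,\qquad s=\min\{1,\sqrt{B/d'}\},\qquad\epsilon'=\epsilon/s\le\epsilon_0.$$
Note that $d'\ge\lfloor B\rfloor$. If $d'$ is too small for Proposition 13, then $B\le C$ and $n^*\le C/\epsilon^2$, so we are done.

Otherwise, restrict the protocol to a subspace of dimension $d'$. For every observable $O$ on this subspace with $\|O\|_\infty\le1$, we have $sO\in\mathrm{Obs}(B)$. Hence
$$n_t(r,d,B,\epsilon)\ge n_t(r,d',d',\epsilon').$$
We have $d'/\epsilon'^2\ge H/2$, $\epsilon'^2\ge d'/H\ge c\min\{1,d/H\}$, and $\log(d'/\epsilon')\le C\log(B/\epsilon)$. Proposition 13 now gives the theorem. ∎

*Proof of Theorem 2.* The upper bound is Proposition 8 with blocks of size two. In the lower bound, constants depend only on $\kappa$. We may assume that $d$ is large and that the protocol uses $n\le d/\epsilon$ copies.

Draw $(O,\sigma,\phi)$ from the sign problem on a subspace orthogonal to $|0\rangle$, of even dimension $d_1\ge d-2$. Put $\eta=16\epsilon$ and
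$$\chi=(1-\eta)|0\rangle\langle0|+\eta\,\phi\phi^\dagger/\|\phi\|^2.$$
On the event (6) we have $\sigma\operatorname{Tr}(O\chi)\ge2\epsilon$. So the protocol recovers $\sigma$ with probability at least $0.65$.

Regard each copy as being in the state $\phi/\|\phi\|$ independently with probability $\eta$, and let $J$ be the set of such copies. By Markov's inequality, $|J|\le100\eta n$ with probability at least $0.99$. Let $t_0=\lceil2/\kappa\rceil$. The probability that some block contains more than $t_0$ elements of $J$ is at most
$$n(t\eta)^{t_0+1}\le C\epsilon/d\le0.01.$$
Hence there is a fixed set $J$ with both properties for which the success probability is at least $0.63$.

With this $J$, the protocol is a tensor product of at most $|J|$ POVMs, each acting on $s\le t_0$ copies of $\phi/\|\phi\|$. Multiply their vectors by $\sqrt{L/d_1^s}$, where $L=C\log(d/\epsilon)$. This defines an experiment of degree $t_0$ and size $L|J|$. As in (8), it simulates the protocol except with probability $0.01$.

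Proposition 12 gives $L\eta n\ge cd/\log^{8t_0+4}d$. Together with the bound $\Omega(1/\epsilon^2)$, this proves the theorem. ∎
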